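# Bi-SIS Epidemics on Undirected Graphs – A Sharp Locality Law for Coexistence Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field model of two SIS viruses competing over undirected, overlaid graphs, and ask how much of the network one must see to predict the long-run state of a node. We prove that one function of the radius-$r$ neighborhood predicts the probability of being infected, by either virus, with node-averaged error $O(r^{-2/3})$. This holds on every network, at every equilibrium that neither virus can invade, and hence at every coexistence equilibrium. The constant depends only on a rate-weighted second moment of the degrees. The exponent $2/3$ is optimal, and no such bound holds for the two viruses separately. For homogeneous rates, we show that the separate probabilities still converge in distribution along locally convergent networks, if the limit has finite mean degree and satisfies an explicit no-tie condition. Trajectories with initial values bounded away from zero then approach equilibrium, on average over nodes, in a time independent of the network size. For independent sparse Erdős–Rényi layers, we obtain a law of large numbers for both market shares, and a closed formula for them as the mean degrees grow.

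## I. Introduction

Competing products, opinions and pathogens often reach the same population through different channels. The bi-SIS model describes this by two *Susceptible-Infected-Susceptible* epidemics on overlaid graphs, with each node carrying at most one of them at a time.

Most of the literature asks which virus survives. Sahneh and Scoglio [1] identified a region of coexistence. Doshi, Mallick and Eun [2] used monotone dynamical systems to prove convergence to the set of *coexistence equilibria* (CE) when each virus can invade the other. Generic finiteness and counting results for equilibria appear in [3], [4].

Doshi, Hu and Eun [5] began the quantitative study of CE. They bounded the average infection probability from above by the spectral radii of the layers, and proposed special topologies, including Erdős–Rényi (ER) graphs, as the next case to analyze. Spectral radii cannot settle that case. On sparse ER graphs they diverge because of a few hubs, and the bound of [5] tends to one. So what information about a large network does determine the outcome of the competition?

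In this paper we show that local information does, and we find the optimal rate.

- The radius-$r$ neighborhood determines the total infection probability with average error $O(r^{-2/3})$, under only a second-moment bound on the weighted degrees (Theorem 1).
- The exponent is optimal, even for bounded degrees and fixed rates (Theorem 2).
- For homogeneous rates and local limits with finite mean degree and no ties, the two shares are also determined locally. From uniformly positive initial values, they are approached in size-independent time (Theorem 3).
- On independent sparse ER layers the shares converge to constants, which we compute in the limit of large mean degree (Theorem 4).

Locality has been studied for network optimization [6], and for network equilibria whose local iterations satisfy stability conditions [7], [8]. We assume no stability margin, and the networks may be arbitrarily close to an epidemic or invasion threshold. For the stochastic single-virus process, [9] relates the metastable density to the local limit.

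Our starting inequality adapts the cubic identity that He and Ni [10] and Bai and Li [11] used to prove uniqueness in Lotka–Volterra competition. Their identity compares two solutions on the same domain. We must compare different networks that agree only near one node, where the boundary of a neighborhood may be as large as its interior. The main new step is an energy estimate along the filtration that reveals the network one radius at a time. Deducing continuity from uniqueness on unimodular limits, as in Theorem 3, is an established strategy; see [12].

Section II describes the model. Section III contains the results for general graphs, and Section IV treats ER layers. All proofs are in the Appendix.

## II. The Bi-SIS Model – A Primer

### A. Basic Notations

A *network* consists of $N$ nodes and two symmetric nonnegative matrices $\mathbf A=[a_{ij}]$ and $\mathbf B=[b_{ij}]$ with zero diagonal. Their supports are layers 1 and 2, which need not be connected. We absorb the effective infection rates into the matrices. The network is *homogeneous* if all nonzero $a_{ij}$ equal $\tau_1$ and all nonzero $b_{ij}$ equal $\tau_2$, as in [5]. We write $\lambda(\cdot)$ for the spectral radius, and $\mathbf x\gg\mathbf 0$ if all entries of $\mathbf x$ are positive.

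Let $d_i$ be the sum of the numbers of neighbors of $i$ in the two layers, and put
$$M_i=1+\sum_j(a_{ij}+b_{ij}),\qquad \Gamma=\frac1N\sum_i d_iM_i .$$
For homogeneous networks, $\Gamma\le(1+\max\{\tau_1,\tau_2\})N^{-1}\sum_i d_i^2$.

Distances and connectedness of a network refer to the union of its layers. We denote by $\mathcal B_r(i)$ the isomorphism class of the weighted two-layer network induced on the nodes within distance $r$ of $i$, rooted at $i$.

Homogeneous networks $G_n$ with fixed rates *converge locally* to a random connected, locally finite, rooted network $(G,o)$ if, for every $r$, the law of $\mathcal B_r(i)$ at a uniform node converges to that of $\mathcal B_r(o)$ [13].

### B. The Model

Node $i$ carries Virus 1 with probability $x_i$ and Virus 2 with probability $y_i$. With $z_i=x_i+y_i\le1$, $s_i=1-z_i$ and recovery rates $\delta_1,\delta_2>0$, the dynamics are
$$\dot x_i=\delta_1\big(s_i[\mathbf{Ax}]_i-x_i\big),\qquad \dot y_i=\delta_2\big(s_i[\mathbf{By}]_i-y_i\big).\tag{1}$$
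At an equilibrium, $1/s_i=1+[\mathbf{Ax}]_i+[\mathbf{By}]_i\le M_i$. A CE is an equilibrium with $\mathbf x,\mathbf y\gg\mathbf 0$.

The single-virus equilibrium $\mathbf x^*$ is the largest solution of $x_i=[\mathbf{Ax}]_i/(1+[\mathbf{Ax}]_i)$. It is obtained by iteration from $\mathbf 1$, also on infinite locally finite networks. The vector $\mathbf y^*$ is defined likewise from $\mathbf B$.

We call an equilibrium *uninvadable* if
$$\lambda(\operatorname{diag}(\mathbf s)\mathbf A)\le1\quad\text{and}\quad\lambda(\operatorname{diag}(\mathbf s)\mathbf B)\le1 .\tag{2}$$
Every CE is uninvadable, since $\mathbf x$ and $\mathbf y$ are positive eigenvectors with eigenvalue one. So is the limit of any convergent trajectory with positive initial values, since a virus violating (2) would grow on a component where it is supposed to vanish.

Uninvadable equilibria always exist. Indeed, add $\eta>0$ to each $[\mathbf{Ax}]_i$ and $[\mathbf{By}]_i$. Brouwer's theorem gives a positive equilibrium of this system, which satisfies (2), and we let $\eta\to0$ along a subsequence.

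## III. Locality Analysis of the Bi-SIS Model

Our main result gives one prediction rule for all networks.

**Theorem 1.** *For every integer $r\ge2$ there is a function $f_r$ of rooted neighborhoods such that, for every network and every uninvadable equilibrium $(\hat{\mathbf x},\hat{\mathbf y})$,*
$$\frac1N\sum_i\big|\hat x_i+\hat y_i-f_r(\mathcal B_r(i))\big|^3\le\frac{1056\,\Gamma}{r^2}.\tag{3}$$
*In particular, the mean absolute error is at most $11\,\Gamma^{1/3}r^{-2/3}$.*

The rule is not told the size of the network, its spectral radii, or which virus survives. The bound applies equally to paths, lattices and expanders. We obtain $f_r$ from a minimax argument, so the theorem concerns information and does not supply an efficient algorithm.

Symmetry is essential. A single virus with $\tau_1=2$ has infection probability $1/2$ on a directed cycle and $0$ on a directed path, although long cycles and paths look alike locally.

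**Theorem 2.** *There is $c>0$ such that, for every sufficiently large $r$, some homogeneous network with $\tau_1=\tau_2=1/8$ and at most 18 neighbors per node has an uninvadable equilibrium satisfying, for every function $f$,*
$$\frac1N\sum_i|\hat x_i+\hat y_i-f(\mathcal B_r(i))|\ge c\,r^{-2/3},\qquad \frac1N\sum_i|\hat x_i-f(\mathcal B_r(i))|\ge c.$$
*If unequal edge weights are allowed, the same bounds hold for a CE on a network with connected layers and with degrees and weights bounded independently of $r$.*

Thus the exponent in Theorem 1 is exact. The second inequality shows that a node can estimate *whether* it is infected while knowing little about *which* virus it carries. In the example the viruses are nearly tied, and a remote edge decides the winner.

To exclude ties, call a connected, locally finite network *untied* if one of the following holds:

- (U1) some node has no neighbor in one of the two layers;
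- (U2) both layers are connected and $\mathbf x^*\ne\mathbf y^*$.

Some such condition is needed. If $\mathbf x^*=\mathbf y^*\neq\mathbf 0$, then $(\theta\mathbf x^*,(1-\theta)\mathbf x^*)$ is an equilibrium for every $\theta\in[0,1]$.

**Theorem 3.** *Fix $\tau_1,\tau_2,\delta_1,\delta_2>0$. Let homogeneous networks $G_n$ with $N_n$ nodes converge locally to $(G,o)$, where $\mathbb E d_o<\infty$. Choose any uninvadable equilibrium on each $G_n$.*

*(a) The empirical distribution of $\hat x_i+\hat y_i$ converges to a law determined by the law of $(G,o)$.*

*(b) If $G$ is almost surely untied, the same holds for the pairs $(\hat x_i,\hat y_i)$.*

*(c) If $G$ is almost surely untied and $x_i(0),y_i(0)\ge\varepsilon$ for all $i$ and $n$, with $\varepsilon>0$ fixed, then*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\frac1{N_n}\sum_i\sup_{t\ge T}\big(|x_i(t)-\hat x_i|+|y_i(t)-\hat y_i|\big)=0.$$

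By (c), the limits of large time and large size commute. A constant sequence gives the bi-SIS counterpart of the uniqueness theorems in [10], [11].

**Corollary 1.** *A finite untied homogeneous network has exactly one uninvadable equilibrium. It attracts every trajectory with $\mathbf x(0),\mathbf y(0)\gg\mathbf 0$.*

On connected layers, the mutual invasion condition (C3) of [5] implies (U2). The three CE reported numerically in [5, Fig. 2(c)] therefore cannot be distinct exact equilibria.

To compute the limits in Theorem 3, we use a comparison with approximate solutions. It requires control of their residuals only on average.

**Proposition 1.** *Let $(\hat{\mathbf x},\hat{\mathbf y})$ be an uninvadable equilibrium of any network. Let $\mathbf u,\mathbf v\gg\mathbf 0$ satisfy $\sigma_i=1-u_i-v_i>0$, and put*
$$e_1(i)=\frac{[\mathbf{Au}]_i}{u_i}-\frac1{\sigma_i},\qquad e_2(i)=\frac{[\mathbf{Bv}]_i}{v_i}-\frac1{\sigma_i}.$$
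*Then*
$$\sum_i|u_i+v_i-\hat x_i-\hat y_i|^3\le2\sum_i\big(|e_1(i)|+|e_2(i)|\big),\tag{4}$$
$$\sum_i\big[(u_i-\hat x_i)_+^2\,e_1(i)-(\hat y_i-v_i)_+^2\,e_2(i)\big]\le0.\tag{5}$$

## IV. Market Shares on Erdős–Rényi Graphs

Let the layers be independent ER graphs with edge probabilities $c_1/N$ and $c_2/N$, and homogeneous rates $\tau_1,\tau_2$.

**Theorem 4.** *(a) For fixed $c_1,c_2,\tau_1,\tau_2>0$ there are constants $x_\infty,y_\infty$ such that, for any choice of uninvadable equilibria,*
$$\mathbf 1^T\hat{\mathbf x}/N\to x_\infty,\qquad \mathbf 1^T\hat{\mathbf y}/N\to y_\infty$$
*in probability as $N\to\infty$.*

*(b) Fix $R_0>1$, $\gamma_1,\gamma_2>0$ and $\eta_1,\eta_2\in\mathbb R$. For $\ell=1,2$, let*
$$c_\ell=c/\gamma_\ell,\qquad \tau_\ell(c_\ell+1)=R_0(1+\eta_\ell/c),$$
*and put*
$$z_0=1-\frac1{R_0},\qquad\theta^*=\frac{\eta_1-\eta_2+2\gamma_2z_0}{2(\gamma_1+\gamma_2)}.$$
*As $c\to\infty$, we have $x_\infty+y_\infty\to z_0$ and $x_\infty\to\min\{\max\{\theta^*,0\},z_0\}$.*

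When both layers have mean degree $c$, the formula reads
$$x_\infty\approx\frac{z_0}2+\frac c4\log\frac{\tau_1}{\tau_2},$$
truncated to $[0,z_0]$. The share is linear in the advantage, and a relative advantage of $2z_0/c$ takes the whole market to leading order. For $c=100$ and $R_0=2$, this leading-order threshold is one percent.

## V. Conclusion

On undirected networks with bounded $\Gamma$, the total infection probability at a CE is determined locally, with optimal average error of order $r^{-2/3}$. For homogeneous networks with untied local limits, the division between the viruses is local too, which yields the market shares on ER layers. It remains open whether an explicit message-passing rule attains the optimal rate, and whether the stochastic process obeys a similar law.

## Appendix: Proofs of Results

### A. Basic inequalities

An *arc* $e=(i,j)$ is an oriented edge of a specified layer. It has weight $w_e$ and reversal $\bar e$.

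A *state* consists of $\mathbf x,\mathbf y\ge\mathbf 0$ with $\mathbf s\gg\mathbf 0$, together with *ratios* $\rho_e>0$. We require $\rho_{\bar e}=1/\rho_e$, and that $x_j=\rho_ex_i$ on layer-1 arcs and $y_j=\rho_ey_i$ on layer-2 arcs. Let $X_e$ be $x_i$ or $y_i$ according to the layer of $e$. Put $R_e=w_e\rho_e$, and let $g_\ell(i)$ be the sum of $R_e$ over the layer-$\ell$ arcs leaving $i$.

At an uninvadable equilibrium, $\mathbf x$ is either positive or identically zero on each component of layer 1. In the first case take its own ratios. In the second, take those of the Perron vector of $\operatorname{diag}(\mathbf s)\mathbf A$ on that component. Doing the same for $\mathbf y$ gives a state in which, at every node,
$$sg_1\le1,\quad x(1-sg_1)=0,\qquad sg_2\le1,\quad y(1-sg_2)=0.\tag{6}$$
In particular, $R_e\le M_i$ for every arc leaving $i$.

Let $h(t)=t|t|$. Checking the cases of equal and opposite signs gives
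$$h(b)-h(a)\ge\tfrac12(b-a)(|a|+|b|)\qquad(b\ge a).\tag{7}$$

Compare two nodes, possibly in different networks or states, and mark the second with primes. Put $p=x-x'$ and $q=y-y'$. Suppose that
$$p>0\ \Longrightarrow\ g_1\ge1/s\ \text{ and }\ g_1'\le1/s',\tag{8}$$
and that the same holds after exchanging the nodes, the viruses, or both. This is the case if both nodes satisfy (6). Since $1/s-1/s'=(p+q)/(ss')$, applying (7) to $p$ and $-q$ gives
$$\tfrac12|z-z'|^3\le\big(h(p)+h(q)\big)\Big(\frac1s-\frac1{s'}\Big)\le h(p)(g_1-g_1')+h(q)(g_2-g_2').\tag{9}$$

The next lemma is a quantitative, single-edge form of the symmetrization in [11].

**Lemma 1.** *Let $H(t)$ be $h(t)$ or $t_+^2$. For arcs $e,e'$ of equal weight, with values $(X,R)$ and $(X',R')$, put $K(e,e')=H(X-X')(R-R')$. Then $K(e,e')+K(\bar e,\bar e')\le0$. For $H=h$,*
$$K(e,e')+K(\bar e,\bar e')\le-\frac{|X^2-X'^2|\,(R-R')^2}{4\max\{R,R'\}}.\tag{10}$$

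*Proof.* Let $t=\sqrt{R/R'}$. Since $H$ is positively homogeneous of degree two, the left side equals
$$(R-R')\big[H(X-X')-H(tX-X'/t)\big].$$
This is nonpositive because $H$ is nondecreasing. For $H=h$ we may assume $R\ge R'$ by symmetry. The two arguments of $h$ then differ by
$$(t-1)X+(1-1/t)X'\ge(1-1/t)(X+X')\ge\frac{R-R'}{2R}(X+X').$$
Now (7) gives (10). ∎

From here on, $K$ refers to $H=h$. The following lemma bounds the total change in its conditional mean as information is revealed, using the same quantity that appears in (10).

**Lemma 2.** *On a finite probability space, let $X\in[0,1]$ and $R$ be random variables. Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be a filtration with $\mathcal F_0$ trivial. Write $\mathbb E_n$ for expectation over two copies that are conditionally independent given $\mathcal F_n$, and put*
$$k_n=\mathbb E_n[h(X-X')(R-R')],\qquad J=\mathbb E_0\big[|X^2-X'^2|(R-R')^2\big].$$
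*Then $\sum_n|k_{n+1}-k_n|\le4\sqrt J$.*

*Proof.* We may assume $\mathbb ER=0$. Put
$$\mu=\mathbb EX,\qquad\alpha=\|(X-\mu)R\|_2,\qquad\beta=\|X-\mu\|_2\|R\|_2.$$
The identity $|u-u'|=\int_0^1(1_{u>t}-1_{u'>t})^2dt$ on $[0,1]$ gives
$$\mathbb E_0\big[|X^2-X'^2|RR'\big]=-2\int_0^1\big(\mathbb E[R\,1_{X^2>t}]\big)^2dt\le0.$$
Since $|X^2-X'^2|\ge(X-X')^2$, it follows that
$$J\ge2\,\mathbb E_0[(X-X')^2R^2]=2(\alpha^2+\beta^2).$$

For any random variables $F$ and $G$, we have $\mathbb E_n[FG']=\mathbb E[\mathbb E(F|\mathcal F_n)\mathbb E(G|\mathcal F_n)]$. By orthogonality of martingale increments and Cauchy–Schwarz, this sequence has total variation at most $\|F\|_2\|G\|_2$.

By symmetry, $k_n=2\mathbb E_n[h(X-X')R]$. Taylor's formula in $X$ around $\mu$ gives
$$h(X-X')=h(\mu-X')+2(X-\mu)|\mu-X'|+\int_0^12|X-t|\,1_{\{t\text{ between }\mu\text{ and }X\}}\operatorname{sgn}(t-X')\,dt.$$
Multiply by $R$ and apply the variation bound to each product. The first term contributes at most $\beta$, since $|h(\mu-X)|\le|X-\mu|$. The second contributes at most $\alpha$, since $\|X-\mu\|_2\le1/2$. By Cauchy–Schwarz in $t$, the third contributes at most
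$$\big(\tfrac43\mathbb E[|X-\mu|^3R^2]\big)^{1/2}\le2\alpha/\sqrt3.$$
The sum of the three is at most $\sqrt{6(\alpha^2+\beta^2)}\le2\sqrt J$. ∎

### B. Proof of Theorem 1

Take finitely many networks, each with an uninvadable equilibrium, and a probability distribution on them. Let $\pi_i$ be the probability of obtaining node $i$ by drawing a network and then a uniform node. Discard networks of probability zero. Give each arc $e$ leaving $i$ the mass $\pi_e=\pi_i$, so that $\pi_e=\pi_{\bar e}$. Put $\bar\Gamma=\sum_i\pi_id_iM_i$. We may assume $\bar\Gamma>0$, as otherwise $z\equiv0$.

For a partition $\mathcal P$ of the nodes or of the arcs, and a function $F$ of pairs, write
$$\langle F\rangle_{\mathcal P}=\sum_{P\in\mathcal P}\frac1{\pi(P)}\sum_{a,a'\in P}\pi_a\pi_{a'}F(a,a').$$

**Step 1: interlacing partitions.** For $k\ge1$, define three partitions.

- $\mathcal V_k$ groups nodes by $\mathcal B_k(i)$.
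- $\mathcal P_k$ groups arcs $e=(i,j)$ by the isomorphism class of the radius-$k$ neighborhood of $i$ with $e$ distinguished.
- $\mathcal Q_k$ groups arcs by the $\mathcal P_k$-classes of both $e$ and $\bar e$.

The radius-$(k+1)$ neighborhood of $i$ contains the radius-$k$ neighborhood of $j$. Hence each partition in the chain
$$\mathcal P_1,\ \mathcal Q_1,\ \mathcal P_2,\ \mathcal Q_2,\ \dots$$
refines the preceding one. Reversal of arcs permutes the classes of $\mathcal Q_k$. Within any arc class $P$, the layer, the weight and the value $M_P$ of $M$ at the tail are constant.

**Step 2: the node inequality.** Suppose the tails of $P\in\mathcal P_k$ lie in $V\in\mathcal V_k$. Every node of $V$ is the tail of the same number $n_P$ of arcs in $P$, so $\pi(P)=n_P\pi(V)$. If $P$ is in layer 1, its contribution to $\langle K\rangle_{\mathcal P_k}$ is therefore
$$\frac1{\pi(V)}\sum_{i,i'\in V}\pi_i\pi_{i'}\,h(x_i-x_{i'})\Big(\sum_{e\in P\text{ leaving }i}R_e-\sum_{e'\in P\text{ leaving }i'}R_{e'}\Big).$$
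The same holds in layer 2 with $y$ in place of $x$. Summing over $P$ and using (9) gives
$$W_k:=\tfrac12\big\langle|z-z'|^3\big\rangle_{\mathcal V_k}\le\langle K\rangle_{\mathcal P_k}.\tag{11}$$

**Step 3: the edge inequality.** For an arc class $P$, let $J_P$ be the quantity $J$ of Lemma 2 under the law $\pi(\cdot\,|P)$. Reversal symmetry and (10) give
$$D_k:=-\langle K\rangle_{\mathcal Q_k}\ge\frac18\sum_{P\in\mathcal Q_k}\pi(P)\frac{J_P}{M_P}\ge0.\tag{12}$$

**Step 4: the energy estimate.** By (11) and (12),
$$W_k+D_k\le\langle K\rangle_{\mathcal P_k}-\langle K\rangle_{\mathcal Q_k}.$$
Put $S_m=\sum_{k\ge m}(W_k+D_k)$. Apply Lemma 2 inside each $P\in\mathcal Q_m$, with the filtration given by $\mathcal Q_m,\mathcal P_{m+1},\mathcal Q_{m+1},\dots$. This yields
$$S_{m+1}\le4\sum_{P\in\mathcal Q_m}\pi(P)\sqrt{J_P}\qquad(m\ge1).$$
We have $J_P\le M_P^2$ and $\sum_P\pi(P)M_P=\bar\Gamma$, so $S_2\le4\bar\Gamma$. Cauchy–Schwarz and (12) also give
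$$S_{m+1}^2\le128\,\bar\Gamma D_m\le128\,\bar\Gamma\,(S_m-S_{m+1}).$$

Let $u_m=S_m/(128\bar\Gamma)$. Then $u_2\le1/32$ and $u_{m+1}(1+u_{m+1})\le u_m$. For $m\ge2$, as long as $u_{m+1}>0$,
$$\frac1{u_{m+1}}-\frac1{u_m}\ge\frac1{1+u_{m+1}}\ge\frac{32}{33}.$$
Hence $S_m\le132\bar\Gamma/m$ for all $m\ge2$.

Take $m=\lfloor r/2\rfloor+1$. There are at least $r/2$ integers in $[m,r]$, so one of them satisfies $W_k\le528\bar\Gamma/r^2$. Let $f$ be the $\pi$-mean of $z$ on each class of $\mathcal V_k$. It is a function of $\mathcal B_r(i)$, and Jensen's inequality gives
$$\sum_i\pi_i|z_i-f(\mathcal B_r(i))|^3\le2W_k\le1056\,\bar\Gamma/r^2.\tag{13}$$

**Step 5: one rule for all networks.** For a network with an uninvadable equilibrium, let $L(f)$ be the left side of (3), with $f$ in place of $f_r$, minus the right side. It is convex and continuous, and depends on finitely many values of $f$.

By (13), every convex combination of finitely many such functions is nonpositive at some $[0,1]$-valued $f$. The minimax theorem then gives one $f$ at which each of these finitely many functions is nonpositive. Thus the closed sets $\{L\le0\}$ have the finite intersection property. The space of $[0,1]$-valued functions of neighborhoods is compact in the product topology, so these sets have a common point $f_r$. ∎

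### C. Proof of Theorem 2

Let $\tau=1/8$. Below, $C$ denotes absolute constants.

**Construction.** Choose $n=2^b$ with $\log_2r\le n<2\log_2r$, and a multiple $L$ of $n$ in $[100r,200r]$. On the ring $\mathbb Z_L$, join nodes at circular distance at most 8. At each multiple of $n$, hang a path with $\ell\le n$ edges, whose far end is the root of a complete binary tree with $n$ leaves. This graph is the *core*, and its edges belong to both layers. Let $\Lambda$ be its set of $L$ leaves.

Attach two pendant nodes to each leaf, one by a layer-1 edge and one by a layer-2 edge. Attach one more pendant, the *marker*, to ring node $0$ by a layer-1 edge. The resulting network $G^+$ has at most $6L$ nodes.

Let $G^-$ be obtained by moving the marker edge to layer 2. It is isomorphic to $G^+$ with the layers exchanged.

**Choice of $\ell$.** Let $\mathbf x=\mathbf x^*$ on $G^+$. The vector equal to $1/2$ on the ring and zero elsewhere is a subsolution, so $x\ge1/2$ on the ring.

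In a hanging tree, including its layer-1 pendants, layer-1 degrees are at most 3. Given the value $t$ at its ring node, the fixed-point map is therefore a monotone $3/8$-contraction. Its solution depends only on depth. Each step down multiplies the solution by a factor in $[1/9,3/8]$. Indeed, a child has value at least $\tau x/(1+\tau x)$ when its parent has value $x$, and the maximum over depths at least $k$ is at most $3/8$ of the maximum over depths at least $k-1$.

Let $a_\ell(t)$ be the value at the leaves. Concavity and monotonicity give $ta_\ell(1)\le a_\ell(t)\le a_\ell(1)$. Consequently,
$$a_{\ell+1}(1)\ge a_\ell(1)/9,\qquad a_1(1)\ge n^{-4}/9,\qquad a_n(1)\le1/r.$$
For a small fixed $\epsilon>0$ and large $r$, we can thus choose $\ell$ so that $a:=a_\ell(1)$ lies in $[\epsilon r^{-2/3}/9,\ \epsilon r^{-2/3}]$. Then $x\le a$ on $\Lambda$, $x\ge a/2$ on the core, and $x\ge a/18$ at the layer-1 pendants.

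**Virus 2 cannot invade $(\mathbf x,\mathbf 0)$.** We must show that $\sum_i\phi_i^2/s_i\ge\phi^T\mathbf B\phi$ for every $\phi$. At a core node $j$, the equilibrium equation reads
$$\frac1{s_j}=\tau\sum_{k\sim j\text{ in the core}}\frac{x_k}{x_j}+1_{\{j\in\Lambda\cup\{0\}\}}\frac{\tau^2}{1+\tau x_j}.$$
At the layer-2 pendant $k$ of a leaf $j$, we have $s_k=1$ and $\phi_k^2-2\tau\phi_j\phi_k\ge-\tau^2\phi_j^2$. Writing $\phi_j=x_j\psi_j$ on the core, we obtain
$$\sum_i\frac{\phi_i^2}{s_i}-\phi^T\mathbf B\phi\ge\mathcal E-a^3\sum_{j\in\Lambda}\psi_j^2,$$
where
$$\mathcal E=\tau\sum_{\text{core edges }jk}x_jx_k(\psi_j-\psi_k)^2+\frac{\tau^2x_0^2\psi_0^2}{1+\tau x_0}.$$

Cauchy–Schwarz along the ring gives $\psi_k^2\le CL\mathcal E$ at each ring node $k$. For a leaf $j$ of the tree hanging at $k$, it gives $(\psi_j-\psi_k)^2\le Cna^{-2}\mathcal E_k$, where $\mathcal E_k$ is that tree's contribution to $\mathcal E$. Hence
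$$a^3\sum_{j\in\Lambda}\psi_j^2\le C(a^3L^2+n^2a)\,\mathcal E\le\mathcal E$$
for small $\epsilon$ and large $r$. So $(\mathbf x^*,\mathbf 0)$ is uninvadable on $G^+$. By symmetry, $(\mathbf 0,\mathbf y^*)$ is uninvadable on $G^-$.

**The error.** Take the disjoint union of $G^+$ and $G^-$, so that $N\le12L$. At least $L/2$ layer-1 pendants are farther than $r$ from node $0$, and each has the same neighborhood in both networks. Its total infection probability is at least $a/18$ in $G^+$ and zero in $G^-$. Every rule therefore has mean error at least $a/432$.

Similarly, at least $L/2$ ring nodes have the same neighborhood in both networks, with $\hat x\ge1/2$ in one and $\hat x=0$ in the other. This gives mean error at least $1/48$ for $\hat x$.

For the last assertion, copy every pendant edge into the other layer with weight $\eta$, and join the two nodes $0$ in both layers with weight $\eta$. Both layers are now connected, and the neighborhoods above still agree. As $\eta\to0$, uninvadable equilibria converge to the one just constructed, which is unique by Corollary 1 applied to each component. (The proof of that corollary does not use Theorem 2.) For small $\eta$ both viruses are present, so the equilibrium is a CE, and the bounds hold with half the constants. ∎

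### D. Proof of Theorem 3 and Corollary 1

We use the following facts from [13]. If locally convergent networks carry marks in a compact metric space, a subsequence converges together with its marks. The limit is *unimodular*, which means that
$$\mathbb E\sum_{e\text{ leaving }o}F(e)=\mathbb E\sum_{e\text{ leaving }o}F(\bar e)\tag{14}$$
for every isomorphism-invariant function $F$ of the marked network and an arc that is nonnegative or absolutely integrable. A property that holds almost surely at the root then holds almost surely at every node.

**Lemma 3.** *Let a unimodular network carry two states that satisfy (8) and its symmetric versions at every node. Assume $\mathbb E[M_o+1/s_o+1/s_o']<\infty$. Then $\mathbf z=\mathbf z'$ almost surely. If the network is almost surely untied, then also $\mathbf x=\mathbf x'$ and $\mathbf y=\mathbf y'$.*

*Proof.* Let $K_e$ compare the two states on the same arc $e$. If $p_o>0$, then $p_o^2g_1(o)\le x_o[\mathbf{Ax}]_o\le M_o$ and $g_1'(o)\le1/s_o'$. The other cases are symmetric, so the sum of $|K_e|$ over arcs leaving $o$ is integrable. By (9), (14) and (10),
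$$\tfrac12\mathbb E|z_o-z_o'|^3\le\tfrac12\mathbb E\sum_{e\text{ leaving }o}(K_e+K_{\bar e})\le0.$$
Hence $q=-p$ everywhere. By (10), also $\rho_e=\rho_e'$ whenever $X_e\ne X_e'$.

Suppose $p_i\ne0$ at some node. Then $p_j=\rho_ep_i\neq0$ along every arc $e=(i,j)$ of either layer. By connectedness, $p$ vanishes nowhere and $\rho=\rho'$. Now (8) forces $g_1=g_2=1/s$ at every node, which excludes (U1).

If both layers are connected, then $x_i/p_i$ and $y_i/p_i$ are constant. So $\mathbf z\gg\mathbf 0$ is a multiple of $\mathbf p$, and
$$[\mathbf{Az}]_i=[\mathbf{Bz}]_i=\frac{z_i}{1-z_i}.$$
In particular $\mathbf z\le\mathbf x^*$. Apply (14) to $a_{ij}x_i^*z_j$ on the root-independent event $\Omega$ under consideration. This gives
$$\mathbb E\Big[1_\Omega\, x_o^*z_o\Big(\frac1{1-x_o^*}-\frac1{1-z_o}\Big)\Big]=0.$$
Thus $\mathbf z=\mathbf x^*$ on $\Omega$, and likewise $\mathbf z=\mathbf y^*$. This excludes (U2). ∎

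**Parts (a) and (b).** Mark $G_n$ with its equilibrium state, regarding ratios as elements of $[0,\infty]$. The relations (6) and the bounds $1/s_i\le M_i$ and $R_e\le M_i$ pass to every subsequential limit. In particular, the limiting ratios are finite and positive.

Any two such limits can be coupled on one unimodular network. To see this, add independent uniform labels to the nodes, which removes automorphisms. By (14) and uniqueness of conditional distributions, the law of the marks given the labelled network does not change when the root moves to a neighbor. Sampling the two markings independently given the labelled network therefore preserves (14).

Lemma 3 now shows that all subsequential limits give the same law to $z_o$. In the untied case, they give the same law to $(x_o,y_o)$.

**Part (c).** We use the classical fluctuation method, uniformly in $n$. The average in (c) is nonincreasing in $T$. If (c) fails, there is thus a subsequence along which its lower limit exceeds one fixed positive number for every $T$. We work along this subsequence.

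From (1), $\dot s_i\ge\min\{\delta_1,\delta_2\}-\max\{\delta_1,\delta_2\}M_is_i$. Hence $s_i(t)\ge c_0/M_i$ for $t\ge1$, where $c_0>0$ depends only on the recovery rates.

For integers $T\ge1$, let $x_i^{T,-}$ and $x_i^{T,+}$ be the infimum and supremum of $x_i$ on $[T,\infty)$, and define $y_i^{T,\pm}$ likewise. Both $1-x_i^{T,-}-y_i^{T,+}$ and $1-x_i^{T,+}-y_i^{T,-}$ are at least $c_0/M_i$.

The second derivative of $x_i$ is bounded in terms of the degrees of $i$ and its neighbors. Taylor's formula therefore gives, for $t\ge T+1$,
$$|\dot x_i(t)|\le C_i\min\big\{x_i(t)-x_i^{T,-},\ x_i^{T,+}-x_i(t)\big\}^{1/2},\tag{15}$$
where $C_i$ depends only on those degrees and the rates.

*Ratios where Virus 1 is rare.* Suppose $x_i^{T,-}<\varepsilon e^{-\delta_1T}$. Since $x_i(T)\ge\varepsilon e^{-\delta_1T}$, the infimum is either attained after time $T$ or approached as $t\to\infty$. In both cases it is approached along times at which $\dot x_i\to0$. So
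$$(1-x_i^{T,-}-y_i^{T,+})[\mathbf{Ax}^{T,-}]_i\le x_i^{T,-}.$$
In particular, $\mathbf x^{T,-}$ is positive or identically zero on each layer-1 component of $G_n$. Where it is positive, let $\rho^T$ be its ratios.

Where it is zero, the matrix $\operatorname{diag}(\mathbf 1-\mathbf y^{T,+})\mathbf A$ has spectral radius at most one on the component. Otherwise $\mathbf x(t)$ would stay above a small multiple of its Perron vector for $t\ge T$, because $\dot x_i>0$ at a first contact. On such a component let $\rho^T$ be the Perron ratios. In either case,
$$x_i^{T,-}<\varepsilon e^{-\delta_1T}\ \Longrightarrow\ (1-x_i^{T,-}-y_i^{T,+})\sum_ja_{ij}\rho^T_{ij}\le1.\tag{16}$$
Define layer-2 ratios symmetrically.

*Passing to the limit.* Take a subsequential local limit carrying all these marks, for all $T$, together with the equilibrium state. In this limit, let $\mathbf x^\pm,\mathbf y^\pm$ be the monotone limits as $T\to\infty$. Also take a joint subsequential limit in law of the ratios $\rho^T$.

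Apply (15) at times when $x_i$ approaches $x_i^{T+1,\pm}$. The errors are of order $|x_i^{T+1,\pm}-x_i^{T,\pm}|^{1/2}$, and they vanish when $n\to\infty$ and then $T\to\infty$. We obtain
$$(1-x_i^--y_i^+)[\mathbf{Ax}^-]_i\le x_i^-,\qquad(1-x_i^+-y_i^-)[\mathbf{Ax}^+]_i\ge x_i^+,\tag{17}$$
and the symmetric inequalities for $\mathbf y^\pm$.

Zeros of $\mathbf x^-$ propagate along layer 1, by (17). So do zeros of $\mathbf x^+$, since (1), (15) and $s_i\ge c_0/M_i$ give $x_j^{T+1,+}\le C_i'(x_i^{T,+})^{1/2}$ for layer-1 neighbors $j$ of $i$.

Give $\mathbf x^\pm$ their own ratios on components where they are positive. Where $\mathbf x^+$ vanishes, give it ratios equal to one. Where $\mathbf x^-$ vanishes, so does every $\mathbf x^{T,-}$, and we give it the limiting ratios of $\rho^T$. By (16), these are finite and positive and satisfy $g_1\le1/(1-y^+)$. Treat $\mathbf y^\pm$ in the same way.

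The states $(\mathbf x^+,\mathbf y^-)$ and $(\mathbf x^-,\mathbf y^+)$ now satisfy the hypotheses of Lemma 3. Hence $\mathbf x^+=\mathbf x^-$ and $\mathbf y^+=\mathbf y^-$. The state $(\mathbf x^-,\mathbf y^-)$ then satisfies (6), and Lemma 3 identifies it with $(\hat{\mathbf x},\hat{\mathbf y})$. By bounded convergence,
$$\mathbb E|x_o^{T,\pm}-\hat x_o|+\mathbb E|y_o^{T,\pm}-\hat y_o|\to0\qquad(T\to\infty).$$
This contradicts the choice of subsequence and proves (c).

For Corollary 1, apply (c) to a constant sequence. Every positive trajectory converges to every uninvadable equilibrium, so there is only one. ∎

### E. Proof of Proposition 1

Let $H$ be $h$ or $t_+^2$, and omit node indices. Summing Lemma 1 over each layer gives
$$\sum H(u-\hat x)\big(1/\sigma+e_1-g_1\big)\le0,\qquad\sum H(\hat y-v)\big(g_2-1/\sigma-e_2\big)\le0.$$
By (6), $H(u-\hat x)(g_1-1/\hat s)\le0$ and $H(\hat y-v)(1/\hat s-g_2)\le0$ at every node. Adding all four inequalities gives
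$$\sum\big[H(u-\hat x)-H(\hat y-v)\big]\Big(\frac1\sigma-\frac1{\hat s}\Big)+\sum\big[H(u-\hat x)e_1-H(\hat y-v)e_2\big]\le0.$$
The factor $1/\sigma-1/\hat s$ has the sign of $(u-\hat x)-(\hat y-v)$, so every term of the first sum is nonnegative. Taking $H=t_+^2$ gives (5). Taking $H=h$ and using (7) gives (4). ∎

### F. Proof of Theorem 4

**Part (a).** The networks converge locally in probability to the Galton–Watson tree in which each node has independent $\mathrm{Poisson}(c_\ell)$ numbers of children in layers $\ell=1,2$. This is the standard ER limit [14] with independently colored edges; only $O(1)$ pairs are joined in both layers, in expectation.

Almost surely this tree has a node of total degree at most one, so it satisfies (U1). Every subsequence has a further subsequence along which local convergence holds almost surely, and Theorem 3(b) applies to it.

**Part (b).** We construct an approximate solution for each prospective share $\theta\in(0,z_0)$. Let $\theta_1=\theta$, and let $\theta_2=z_0-\theta+O(1/c)$ be chosen below. Write $\Pi_\ell F(i)$ for $1/c_\ell$ times the sum of $F$ over the layer-$\ell$ neighbors of $i$. Define the node functions
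$$\xi_\ell=\Pi_\ell1-1,\qquad m=\theta_1\xi_1+\theta_2\xi_2,\qquad\alpha_\ell=\Pi_\ell(\xi_\ell-m)-\frac{1-\theta_\ell}{c_\ell}.$$
Let $U_\ell$ be $\xi_\ell+\alpha_\ell$ truncated to $[-1/2,1/2]$, and put
$$Z=1+\theta_1U_1+\theta_2U_2,\qquad F_\ell=\frac{1+U_\ell}Z,\qquad u=\theta_1F_1,\qquad v=\theta_2F_2.$$
For large $c$, the functions $u$, $v$ and $\sigma=(1-\theta_1-\theta_2)/Z$ are bounded away from zero.

We compute the residuals at the root of the tree. Here $O(c^{-k})$ denotes a bound in $L^p$ for each fixed finite $p$. The variables $\xi_\ell(o)$ are independent, centered and $O(c^{-1/2})$, with variances $1/c_\ell$.

For a child $j$ of the root, let $F^\circ(j)$ be the value of a node function $F$ computed after deleting the root. These values are independent copies of $F(o)$, independent of the root's degrees. Rosenthal's inequality for Poisson sums therefore gives
$$F=O(c^{-k})\ \Longrightarrow\ \Pi_\ell F^\circ=\mathbb EF+O(c^{-k-1/2}).\tag{18}$$
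Restoring the root increases $\xi_\ell-m$ at each layer-$\ell$ child by $(1-\theta_\ell)/c_\ell$. Hence
$$\alpha_\ell=\Pi_\ell(\xi_\ell-m)^\circ+(1-\theta_\ell)\xi_\ell/c_\ell,$$
so $\mathbb E\alpha_\ell=0$ and $\alpha_\ell=O(1/c)$. By Markov's inequality, the truncation acts with probability smaller than any power of $1/c$. Taylor expansion gives
$$F_\ell=1+(\xi_\ell-m)+Q_\ell+O(c^{-3/2}),\qquad Q_\ell=\alpha_\ell-\theta_1\alpha_1-\theta_2\alpha_2-m(\xi_\ell-m).$$
With $\kappa=\gamma_1\theta_1^2+\gamma_2\theta_2^2$, we have $Q_\ell=O(1/c)$ and $\mathbb EQ_\ell=(\kappa-\gamma_\ell\theta_\ell)/c$.

At a child, restoring the root changes each $\xi_\ell$ by $O(1/c)$ and each $\alpha_\ell$ by $O(c^{-3/2})$. So the expansion also holds at the children, where $Q_\ell-Q_\ell^\circ=O(c^{-3/2})$. Applying $\Pi_\ell$ and using (18), we get
$$\Pi_\ell F_\ell=1+U_\ell+\frac{\gamma_\ell-2\gamma_\ell\theta_\ell+\kappa}c+O(c^{-3/2}).$$
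Since $\tau_\ell c_\ell=R_0(1+(\eta_\ell-\gamma_\ell)/c)+O(c^{-2})$, the residuals are
$$e_\ell=Z\Big[R_0\Big(1+\frac{\eta_\ell-2\gamma_\ell\theta_\ell+\kappa}c\Big)-\frac1{1-\theta_1-\theta_2}\Big]+O(c^{-3/2}).$$

Let $\omega$ be the average over $\ell=1,2$ of $\eta_\ell-2\gamma_\ell\theta_\ell+\kappa$, evaluated at $(\theta_1,\theta_2)=(\theta,z_0-\theta)$. Choose $\theta_2$ so that $1/(1-\theta_1-\theta_2)=R_0(1+\omega/c)$. Then, in $L^1$ as $c\to\infty$,
$$u\to\theta,\qquad v\to z_0-\theta,\qquad ce_1\to\Delta,\qquad ce_2\to-\Delta,$$
where $\Delta=R_0(\gamma_1+\gamma_2)(\theta^*-\theta)$.

Now use the same formulas for $u$ and $v$ on the finite ER network. For fixed $c$, the residuals are local functions bounded by a constant times $1+d_i$. They are therefore uniformly integrable, and their expected averages converge to the tree expectations as $N\to\infty$.

Letting $N\to\infty$ and then $c\to\infty$ in (4) gives $x_\infty+y_\infty\to z_0$. If $\theta<\theta^*$, then $\Delta>0$, and (5) gives
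$$\frac\Delta N\sum_i(u_i-\hat x_i)_+^2\le\frac1N\sum_i\big(|ce_1(i)-\Delta|+|ce_2(i)+\Delta|\big).$$
The same limits yield $\liminf x_\infty\ge\theta$. If $\theta>\theta^*$, exchanging the viruses in (5) yields $\liminf y_\infty\ge z_0-\theta$. Since $\theta\in(0,z_0)$ was arbitrary, these three conclusions prove (b). ∎
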